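# A Sharp Convergence Threshold for Federated SVRG with Small or Full-Batch Local Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the final model produced by federated stochastic variance reduced gradient (SVRG), the integration algorithm used by Jiang *et al.* for content popularity prediction. The losses are convex and $\beta$-smooth, and each round has $\tau\ge2$ local steps of size $\eta\le1/\beta$. For sampled steps with $\eta\beta\le1/100$, and for full-batch steps with any $\eta\beta\le1$, we prove that the expected error tends to zero on every problem if and only if**

$$\eta\tau\beta<4+\sqrt{8+8(1-\eta\beta)^\tau}.$$

**The transition lies between 6.828 and 6.830. Below it, the error after $T$ local steps is $O(1/T)$, however heterogeneous the data are. At or above it, two nodes can cycle forever. When the gradient divergence is bounded, we also bound the final error for all $\eta\beta\le1$ and all $\tau$. This second bound is tight up to a constant when $\eta\tau\beta\ge128$ and the divergence is at most $\beta$ times the initial distance bound.**

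***Index Terms*—Federated learning, SVRG, DANE, convergence threshold, last iterate.**

## I. Introduction

In a fog radio access network, fog access points (F-APs) can train a common prediction model without exchanging their data. For this task, Jiang *et al.* [1] combined the distributed approximate Newton (DANE) method [2] with SVRG [3], which gives the federated SVRG algorithm of [4]. Its central design question is how far the F-APs may move between two aggregations. For $\beta$-smooth losses and $\tau$ local steps of size $\eta$, this is measured by $\theta=\eta\tau\beta$.

Following the approach of [5], Theorem 3 of [1] bounds the final error after $T$ local steps by

$$
\frac{1}{T\left(\eta\sigma(1-\frac{\beta\eta}{2})-\frac{\rho g(\tau)}{\tau\epsilon^2}\right)},\qquad g(\tau)=\frac{2\delta}{\beta}\big((1+\eta\beta)^\tau-1\big). \tag{1}
$$

Here $\rho$ is a Lipschitz constant, $\delta$ bounds the gradient divergence, $\sigma$ depends on the iterates, and the error is assumed to be at least $\epsilon$. Since $g(\tau)\ge2\delta\eta\tau$, the denominator is positive only if $\epsilon^2>2\rho\delta/\sigma$. Thus (1) does not show that the error vanishes, and it worsens exponentially with $\tau$.

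Stronger guarantees exist for this algorithm and its relatives. In [6], a direct analysis of distributed SVRG was posed as an open question. In [7], linear convergence was proved for strongly convex objectives with sufficiently similar local losses. In [8], the related SCAFFOLD method was analyzed for arbitrary data and small steps. In [9], FedLin, which contains the full-batch version of the algorithm, was shown to converge on convex problems with $\theta=1/10$. Most recently, [10] obtained order-optimal rates for the averaged iterate of SCAFFOLD with one-round-old corrections. That analysis requires $\eta\tau\delta_H\le1/(3\sqrt2)$, where the Hessian dissimilarity $\delta_H$ can be of order $\beta$. For uncorrected local steps, bounds under gradient and Hessian similarity were given in [11] and [12], respectively. The step size conditions in these works are sufficient conditions. We know of no earlier determination of the exact range of $\theta$ for general convex losses.

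Our contributions, all for convex $\beta$-smooth losses and $\eta\beta\le1$, are the following.

1) We prove an $O(1/T)$ bound on the final error throughout the range $\theta<4+\sqrt{8+8(1-\eta\beta)^\tau}$. It holds for full-batch steps, and for sampled steps with $\eta\beta\le1/100$. It needs neither $\rho$ nor $\delta$.
2) We show that this range cannot be enlarged, even by its endpoint, under the assumptions of [1] on the losses.
3) Under bounded gradient divergence, we replace (1) by a bound whose residual term is linear in $\tau$. With a matching construction, this determines the worst-case order of the final error under the best constant step size.

Section II gives the system model and Section III describes the algorithm. Section IV contains the results and Section V concludes. The main proofs are in the appendices.

## II. System Model

There are $K$ F-APs. F-AP $m$ holds a finite sample set $\mathcal B_m$, and sample $i$ has loss $v_i:\mathbb R^S\to\mathbb R$. The local and global objectives are

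$$
V_m=\frac1{|\mathcal B_m|}\sum_{i\in\mathcal B_m}v_i,\qquad V=\sum_{m=1}^Kw_mV_m,
$$

where $w_m=|\mathcal B_m|/\sum_k|\mathcal B_k|$. As in the analysis of [1], the parameter vector is unconstrained and aggregation uses the weights $w_m$. We assume that $V$ has a minimizer $a^*$ and that the initial model satisfies $\|a^0-a^*\|\le D$.

## III. Federated Model Integration

In round $j$, the server broadcasts $a^j$ and $\nabla V(a^j)$. Each F-AP sets $y_{m,0}=a^j$ and computes

$$
y_{m,t+1}=y_{m,t}-\eta\big[\nabla v_i(y_{m,t})-\nabla v_i(a^j)+\nabla V(a^j)\big],\qquad 0\le t<\tau. \tag{2}
$$

The index $i$ is uniform on $\mathcal B_m$, independently across steps and F-APs. The server then forms $a^{j+1}=\sum_mw_my_{m,\tau}$.

The steps are *full-batch* if $V_m$ replaces $v_i$ in (2). This is the same as giving each F-AP one loss. We take $\tau\ge2$, since $\tau=1$ is gradient descent.

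After $Z$ rounds, each F-AP has made $T=Z\tau$ steps. We write $\Delta_j=\mathbb EV(a^j)-V(a^*)$, so that $\Delta_Z$ is the final error. Define

$$
\theta=\eta\tau\beta,\qquad f=1-(1-\eta\beta)^\tau,\qquad \Omega=\theta-f,\qquad \theta_c=4+\sqrt{16-8f},
$$

$$
\gamma=\begin{cases}f/2,&\Omega\le4,\\ f\left(1-\dfrac{\theta^2}{8\Omega}\right),&\Omega>4.\end{cases}
$$

For $0<\eta\beta\le1$, we have $\Omega>0$ and $1-e^{-\theta}\le f\le1$. The conditions $\gamma>0$ and $\theta<\theta_c$ are then equivalent. They hold for $\theta<4+2\sqrt2\approx6.8284$ and fail for $\theta\ge6.83$.

## IV. Performance Analysis

*Assumption 1:* Every $v_i$ is convex and $\beta$-smooth, and $0<\eta\beta\le1$.

*Assumption 2:* $\|\nabla v_i(a)-\nabla V(a)\|\le\delta$ for all $i$ and $a$.

### A. The Convergence Threshold

Consider one round that starts at $x$ and ends at $x^+$.

*Lemma 1:* Under Assumption 1, for every fixed $u$,

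$$
\mathbb E\|x^+-u\|^2\le\|x-u\|^2-2\eta\tau\big(V(x)-V(u)\big)+\eta^2\tau^2\|\nabla V(x)\|^2. \tag{3}
$$

*Proof:* Given in Appendix A.

*Lemma 2:* Let Assumption 1 hold and let $\theta<\theta_c$. If the steps are full-batch or $\eta\beta\le1/100$, then

$$
\mathbb EV(x^+)\le V(x)-\frac\gamma\beta\|\nabla V(x)\|^2. \tag{4}
$$

*Proof:* Given in Appendix B.

Inequality (3) is the usual distance inequality for a gradient step of size $\eta\tau$. Such a step guarantees descent only for $\theta<2$, whereas a federated round does so up to $\theta_c$.

*Theorem 1:* Let Assumption 1 hold and let $\theta<\theta_c$. If the steps are full-batch or $\eta\beta\le1/100$, then

$$
\Delta_Z\le\frac{D^2}{2\eta T}+\frac{\theta\Delta_0}{2\gamma Z}\le\left(1+\frac{\theta^2}{2\gamma}\right)\frac{D^2}{2\eta T}. \tag{5}
$$

If also $\|\nabla V(a)\|^2\ge2\alpha(V(a)-V(a^*))$ for all $a$ and some $\alpha\in(0,\beta]$, then $\Delta_Z\le(1-2\alpha\gamma/\beta)^Z\Delta_0$.

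*Proof:* By (4), $\Delta_j$ is nonincreasing and $\sum_j\mathbb E\|\nabla V(a^j)\|^2\le\beta\Delta_0/\gamma$. Summing (3) with $u=a^*$ gives

$$
Z\Delta_Z\le\sum_{j<Z}\Delta_j\le\frac{D^2}{2\eta\tau}+\frac{\theta\Delta_0}{2\gamma}.
$$

The second inequality in (5) follows from $\Delta_0\le\beta D^2/2$. The linear rate follows by iterating (4). ∎

For $\theta\le4$, the factor in parentheses in (5) is at most $1+\theta+\theta^2$. For $\tau\ge683$, the restriction $\eta\beta\le1/100$ already follows from $\theta<\theta_c$. The theorem covers the squared losses of [1], which are not globally Lipschitz. For them the linear rate applies, with $\alpha$ the smallest positive eigenvalue of $\nabla^2V$.

*Theorem 2:* Let $0<\eta\beta\le1$, $\theta\ge\theta_c$ and $\delta,D>0$. There is a problem in $\mathbb R^2$ with two F-APs, each holding one $\delta$-Lipschitz loss, that satisfies Assumptions 1 and 2 and has

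$$
\Delta_Z\ge\min\left\{\frac{\delta^2}{2\beta},\frac{2\beta D^2}{\theta^2}\right\}\qquad\text{for every }Z.
$$

If $\theta>\theta_c$, there is also a least-squares problem satisfying Assumption 1 with $\Delta_Z\to\infty$.

*Proof:* Given in Appendix C.

Theorems 1 and 2 show that $\theta_c$ is exact. It is the threshold of a two-sample least-squares problem. Passing to general convex losses does not lower it, and neither does sampling when $\eta\beta\le1/100$.

### B. Arbitrary Aggregation Intervals

Above the threshold, the gradient divergence limits the error. Let $H_Z=\sum_{k=1}^Z1/k$.

*Theorem 3:* Under Assumptions 1 and 2, for every $\tau$ and $Z$,

$$
\Delta_Z\le\frac{D^2}{2\eta T}+3\eta(\tau-1)\delta^2H_Z. \tag{6}
$$

*Proof:* Given in Appendix D.

*Theorem 4:* Let $0<\eta\beta\le1$, $\delta,D>0$ and $Z\ge1$. Each bound below holds for some problem that satisfies Assumptions 1 and 2 and has two F-APs with one Lipschitz loss each:

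1) $\Delta_Z\ge\beta D^2/(4\eta\beta T+2)$;
2) $\Delta_Z\ge\eta\tau\min\{\delta,\beta D\}^2H_Z/1200$, provided that $\theta\ge128$.

*Proof:* Given in Appendix E.

Hence (6), including its logarithm, is tight up to a constant when $\theta\ge128$ and $\delta\le\beta D$.

*Corollary 1:* Fix $\beta,\delta,D,\tau$ and $Z$. Up to absolute constants,

$$
\inf_{0<\eta\le1/\beta}\ \sup\ \Delta_Z\ \asymp\ \frac{\beta D^2}{T}+\min\left\{\frac{\beta D^2}{Z},\ \delta D\sqrt{\frac{H_Z}{Z}}\right\},
$$

where the supremum is over all problems satisfying Assumptions 1 and 2.

*Proof:* For the upper bound, take the better of Theorem 1 with $\theta=1/100$ and Theorem 3 with $\eta=\min\{1/\beta,D/(\tau\delta\sqrt{ZH_Z})\}$.

For the lower bound, part 1 of Theorem 4 always gives $\beta D^2/(6T)$, and it gives $\beta D^2/(514Z)$ if $\theta<128$. If $\theta\ge128$, the geometric mean of the two parts is at least $\min\{\delta,\beta D\}D\sqrt{H_Z/(6000Z)}$. ∎

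## V. Conclusions

We have found the exact convergence threshold of federated SVRG on smooth convex losses, for full-batch steps with $\eta\beta\le1$ and sampled steps with $\eta\beta\le1/100$. Under bounded gradient divergence, we have also determined the order of its optimally tuned final error.

Two cases remain open. For sampled steps with $1/100<\eta\beta\le1$, we prove convergence for $\theta\le3/2$ (see the remark in Appendix B), but not up to $\theta_c$. For $\theta_c\le\theta<128$, we do not know whether the logarithm in (6) is necessary.

## Appendix A. Proof of Lemma 1

We use two standard facts about a convex $\beta$-smooth function $g$ [13, Theorem 2.1.5]. First,

$$
g(b)\ge g(a)+\langle\nabla g(a),b-a\rangle+\tfrac1{2\beta}\|\nabla g(a)-\nabla g(b)\|^2. \tag{7}
$$

Second, as a consequence, $I-\eta\nabla g$ is nonexpansive for $\eta\beta\le1$.

In Appendices A and B we divide the losses by $\beta$, multiply the step size by $\beta$, and translate $x$ to $0$. Thus $\beta=1$ and $\theta=\eta\tau$. Put

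$$
e=-\nabla V(0),\qquad \phi_i(y)=v_i(y)-v_i(0)-\langle\nabla v_i(0),y\rangle .
$$

Let $\Phi_m$ be the average of the $\phi_i$ over $\mathcal B_m$. Then

$$
V(z)-V(0)=\sum_mw_m\Phi_m(z)-\langle e,z\rangle. \tag{8}
$$

Fix an F-AP and omit its index. Its iteration is $y_{t+1}=y_t+\eta(e-\nabla\phi_i(y_t))$ with $y_0=0$. Since $\nabla\phi_i(0)=0$, nonexpansiveness and induction give

$$
\|y_t-\eta\nabla\phi_i(y_t)\|\le\|y_t\|\le\eta t\|e\|. \tag{9}
$$

By (7), $\|\nabla\phi_i\|^2\le2\phi_i$. Using this, (9) and $\eta\le1$, we obtain

$$
\|y_{t+1}\|^2\le\|y_t\|^2+2\eta\big(\phi_i(y_t)-\langle\nabla\phi_i(y_t),y_t\rangle\big)+(2t+1)\eta^2\|e\|^2 .
$$

Expanding $\|y_{t+1}-u\|^2$ and using convexity of $\phi_i$ now gives

$$
\|y_{t+1}-u\|^2\le\|y_t-u\|^2+2\eta\big(\phi_i(u)-\langle e,u\rangle\big)+(2t+1)\eta^2\|e\|^2 .
$$

Take expectations, sum over $t$, and average over $m$. Convexity of the squared norm and (8) yield (3). ∎

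## Appendix B. Proof of Lemma 2

We keep the notation of Appendix A and first study one F-AP. Split its iterate as in Moreau's decomposition:

$$
q_t=\nabla\Phi(y_t),\qquad p_t=y_t-q_t .
$$

The noise $\xi_t=q_t-\nabla\phi_i(y_t)$ has conditional mean zero. Let $\sigma_t^2=\mathbb E\|\xi_t\|^2$, which vanishes for full-batch steps. The iteration reads

$$
y_{t+1}=p_t+(1-\eta)q_t+\eta(e+\xi_t). \tag{10}
$$

Define

$$
h_t=\Phi(y_t)-\tfrac12\|q_t\|^2,\qquad \tilde h_t=\langle p_t,q_t\rangle-h_t .
$$

Apply (7) to each $\phi_i$ with $(a,b)=(0,y_t)$ and $(y_t,0)$, and average over $i$. This gives

$$
h_t,\tilde h_t\ge0,\qquad \mathbb Eh_t\ge\sigma_t^2/2,\qquad\mathbb E\tilde h_t\ge\sigma_t^2/2. \tag{11}
$$

Applying (7) to $\Phi$ with $(a,b)=(y_{t+1},y_t)$ gives

$$
h_t+\tilde h_{t+1}\ge\langle p_t,q_{t+1}\rangle. \tag{12}
$$

We need the following scalar sequences:

$$
s_t=\eta t,\quad f_t=1-(1-\eta)^t,\quad\Omega_t=s_t-f_t,\quad F_t=\frac1t\sum_{r=1}^tf_r,\quad F_0=0 .
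$$

They satisfy $f_{t+1}=(1-\eta)f_t+\eta$ and $\Omega_{t+1}=\Omega_t+\eta f_t=s_tF_t$. For $t\ge1$ we also have $1-F_t=(1-\eta)f_t/s_t$, and we put

$$
k_{t+1}=\frac{s_{t+1}}{\Omega_{t+1}f_{t+1}}=\frac{t+1}{tF_tf_{t+1}},\qquad
\lambda_t=\frac{F_t}{f_t}-\frac{F_t}{f_{t+1}},\qquad
\tilde\lambda_t=\frac{F_t-F_{t-1}}{f_t}.
$$

The sequence $f_t$ and its running averages $F_t$ and $\Omega_t/s_t$ are nondecreasing. Hence $\lambda_t,\tilde\lambda_t\ge0$, and $k_t$ is nonincreasing.

*Lemma 3:* If $\eta\le1/100$, $t\ge1$ and $s_t\le7$, then $\lambda_t+\tilde\lambda_t\ge\eta^2k_{t+1}$ and $1-F_t\ge1/8$.

*Proof:* The second claim follows from $1-F_t\ge0.99(1-e^{-7})/7$. For the first we distinguish three cases.

If $t=1$, the two sides are $(3-2\eta)/(2-\eta)$ and $2/(2-\eta)$.

Let $t\ge2$ and $s_t\le3$. Concavity of $r\mapsto f_r$ gives

$$
F_t\ge\frac{(t+1)f_t}{2t}\ge\frac{f_{t+1}}2,\qquad F_t-F_{t-1}=\frac{f_t-F_t}{t-1}\ge\frac{\eta(1-f_t)}2 .
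$$

Therefore $\lambda_t+\tilde\lambda_t\ge\eta(1-f_t)/f_t$ and $k_{t+1}\le2/(f_tf_{t+1})$. It suffices that $f_{t+1}(1-f_{t+1})\ge2\eta$. This holds because $2.9\eta\le f_3\le f_{t+1}\le1-e^{-3.01/0.99}<0.96$.

Let $3\le s_t\le7$, so that $t\ge300$. Then

$$
s_t(f_t-F_t)=(1-\eta)f_t-s_t(1-f_t)\ge0.99-(1+s_t)e^{-s_t}\ge0.79 .
$$

Since $F_t\ge1-1/s_t$, we get

$$
F_t(F_t-F_{t-1})\ge0.79\,\eta\,\frac{s_t-1}{s_t^3}\ge0.013\,\eta\ge\eta^2\frac{t+1}t .
$$

Thus $\tilde\lambda_t\ge\eta^2k_{t+1}$. ∎

The next lemma is the key estimate.

*Lemma 4:* Under the hypotheses of Lemma 2, for $1\le t<\tau$,

$$
\mathbb E\left[\langle e,p_t\rangle-\frac{\|p_t\|^2}{s_t}-h_t\right]\ge\frac{\sigma_t^2}{16}. \tag{13}
$$

*Proof:* Let $d_t=e-p_t/s_t-q_t/f_t$. Since $y_1=\eta e$, we have $d_1=0$. For $t\ge1$, set

$$
A=\frac{p_{t+1}}{s_{t+1}}-\frac{p_t}{s_t},\qquad B=\frac{q_{t+1}}{f_{t+1}}-\frac{q_t}{f_t}.
$$

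By definition $A+B=d_t-d_{t+1}$, and (10) gives $s_{t+1}A+f_{t+1}B=\eta(d_t+\xi_t)$. Solving these two equations,

$$
\begin{aligned}
\Omega_{t+1}A&=f_{t+1}d_{t+1}-(1-\eta)f_td_t+\eta\xi_t,\\
\Omega_{t+1}B&=s_td_t-s_{t+1}d_{t+1}-\eta\xi_t.
\end{aligned}\tag{14}
$$

Multiply (12) by $F_t/f_{t+1}$. Its right side becomes $F_t\langle p_t,q_t/f_t+B\rangle$. Substitute the second line of (14), and use $s_{t+1}p_t/s_t=p_{t+1}-s_{t+1}A$, to obtain

$$
\begin{aligned}
\frac{F_t}{f_{t+1}}(h_t+\tilde h_{t+1})\ge{}&\frac{F_t}{f_t}(h_t+\tilde h_t)+\langle p_t,d_t\rangle-\langle p_{t+1},d_{t+1}\rangle\\
&+s_{t+1}\langle A,d_{t+1}\rangle-\frac\eta{s_t}\langle p_t,\xi_t\rangle .
\end{aligned}\tag{15}
$$

The last term has mean zero. The first line of (14), together with $\langle a-b,a\rangle\ge(\|a\|^2-\|b\|^2)/2$, gives

$$
s_{t+1}\mathbb E\langle A,d_{t+1}\rangle\ge\frac{k_{t+1}}2\Big(\mathbb E\|f_{t+1}d_{t+1}\|^2-\mathbb E\|f_td_t\|^2-\eta^2\sigma_t^2\Big). \tag{16}
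$$

Define $N_1=0$ and, for $t\ge2$,

$$
N_t=\frac{F_{t-1}}{f_t}\tilde h_t+\langle p_t,d_t\rangle-\frac{k_t}2\|f_td_t\|^2 .
$$

Combine (15) and (16), using $d_1=0$ and the monotonicity of $k_t$. With (11), this yields

$$
\begin{aligned}
\mathbb EN_{t+1}-\mathbb EN_t&\ge\lambda_t\mathbb Eh_t+\tilde\lambda_t\mathbb E\tilde h_t-\tfrac12\eta^2k_{t+1}\sigma_t^2\\
&\ge\tfrac12(\lambda_t+\tilde\lambda_t-\eta^2k_{t+1})\sigma_t^2 .
\end{aligned}
$$

The right side is zero for full-batch steps. For sampled steps it is nonnegative by Lemma 3, since $s_t\le\theta<7$. Hence $\mathbb EN_t\ge0$. Finally,

$$
\langle e,p_t\rangle-\frac{\|p_t\|^2}{s_t}-h_t=\langle p_t,d_t\rangle+\frac{h_t+\tilde h_t}{f_t}-h_t\ge N_t+(1-F_t)\tilde h_t .
$$

Now (13) follows from (11), together with Lemma 3 in the sampled case. ∎

We can now prove Lemma 2.

*Step 1: One F-AP.* Let $\omega_t=\eta(1-\eta)^{\tau-1-t}$ for $0\le t<\tau$. The recursions for $f_t$ and $\Omega_t$ give $\sum_t\omega_t=f$ and $\sum_t\omega_ts_t=\Omega$. Define

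$$
n=\sum_t\omega_tp_t,\qquad\zeta=\sum_t\omega_t\xi_t,\qquad \hat h=\sum_t\omega_th_t .
$$

The terms with $t=0$ vanish. Equation (10) can be written as $y_{t+1}=(1-\eta)y_t+\eta(e+p_t+\xi_t)$, so

$$
y_\tau=fe+n+\zeta. \tag{17}
$$

By Cauchy–Schwarz, $\|n\|^2\le\Omega\sum_{t\ge1}\omega_t\|p_t\|^2/s_t$. Lemma 4 therefore gives

$$
0\le\mathbb E\hat h\le\mathbb E\left[\langle e,n\rangle-\frac{\|n\|^2}\Omega\right]-\frac1{16}\sum_t\omega_t\sigma_t^2. \tag{18}
$$

Smoothness at $y_t$ says that $\Phi(z)\le h_t+\frac12\|z-p_t\|^2$ for all $z$. Let $0\le\kappa\le1$. Any $z$ is a convex combination of the points $z-\kappa n+p_t$, with weights $\kappa\omega_t$ and an extra weight $1-\kappa f$ at $t=0$. Hence

$$
\Phi(z)\le\kappa\hat h+\tfrac12\|z-\kappa n\|^2\qquad\text{for all }z. \tag{19}
$$

*Step 2: Aggregation.* Let bars denote $w_m$-weighted averages over the F-APs, and let $\Sigma=\sum_{m,t}w_m\omega_t\sigma_{m,t}^2$. Choose

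$$
\kappa=\mu=\min\{1,2/\Omega\}\ \text{ if }\Omega\le4,\qquad
\kappa=\frac\theta{2\Omega},\ \ \mu=\frac{\theta^2}{8\Omega}\ \text{ if }\Omega>4 .
$$

In both cases $\frac12\le\kappa\le1$, $\mu\ge\kappa$ and $\mu/\Omega\ge\kappa^2/2$. The function

$$
G(z,n)=\mu\left(\langle e,n\rangle-\frac{\|n\|^2}\Omega\right)+\frac12\|z-\kappa n\|^2-\langle e,z\rangle
$$

is therefore concave in $n$. Apply (8) and (19) at $z=x^+$, then (18), and then Jensen's inequality over $m$:

$$
\mathbb EV(x^+)-V(0)\le\mathbb EG(x^+,\bar n)-\mu\Sigma/16. \tag{20}
$$

*Step 3: Sampling noise.* Put $z=fe+\bar n$, so that $x^+=z+\bar\zeta$. Since $\mathbb E\bar\zeta=0$,

$$
\mathbb E\big[G(x^+,\bar n)-G(z,\bar n)\big]=(1-\kappa)\mathbb E\langle x^+,\bar\zeta\rangle+(\kappa-\tfrac12)\mathbb E\|\bar\zeta\|^2. \tag{21}
$$

The noises are orthogonal and $\omega_t\le\eta$, so $\mathbb E\|\bar\zeta\|^2\le\eta\Sigma$.

Given the history up to $y_{t+1}$, the conditional mean of $y_\tau$ is $\Gamma(y_{t+1})$, where $\Gamma$ is an average of compositions of nonexpansive maps. The point $y_{t+1}-\eta\xi_t$ is determined before the draw at step $t$. Thus

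$$
\mathbb E\langle y_\tau,\xi_t\rangle=\mathbb E\big\langle\Gamma(y_{t+1})-\Gamma(y_{t+1}-\eta\xi_t),\xi_t\big\rangle\le\eta\sigma_t^2 .
$$

As the F-APs are independent, $\mathbb E\langle x^+,\bar\zeta\rangle\le\eta\Sigma$. So (21) is at most $\eta\Sigma/2$. This is at most $\mu\Sigma/16$, because either $\Sigma=0$ or $\eta\le1/100$. By (20),

$$
\mathbb EV(x^+)-V(0)\le\mathbb EG(z,\bar n).
$$

*Step 4: Evaluation.* If $\Omega\le4$, direct expansion gives

$$
G(z,\bar n)=-\Big(f-\frac{f^2}2\Big)\|e\|^2-(1-\kappa)(1-f)\langle e,\bar n\rangle-\Big(\frac\kappa\Omega-\frac{(1-\kappa)^2}2\Big)\|\bar n\|^2,
$$

where $\kappa/\Omega\ge\kappa^2/2\ge(1-\kappa)^2/2$. If $\Omega>4$, it gives

$$
G(z,\bar n)=-\Big(1-\frac{\theta^2}{8\Omega}\Big)\langle e,fe+\bar n\rangle-\frac f{2\Omega}\Big\|z-\frac\theta2e\Big\|^2 .
$$

By (18), $\mathbb E\langle e,\bar n\rangle\ge0$. In both cases $\mathbb EG(z,\bar n)\le-\gamma\|e\|^2$. Undoing the normalization gives (4). ∎

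*Remark:* For sampled steps with any $\eta\le1$, we have $\|p_t+\xi_t\|\le\|y_t\|\le s_t\|e\|$. By (17), $\|x^+-e\|\le(1+\theta-2f)\|e\|$. Smoothness gives $V(x^+)-V(0)\le\frac12(\|x^+-e\|^2-\|e\|^2)$. Hence (4) and (5) hold with $\gamma$ replaced by $\frac12(1-(1+\theta-2f)^2)$ whenever $\theta<2f$. This includes all $\theta\le3/2$.

## Appendix C. Proof of Theorem 2

Let $J_R$ be the Huber function, equal to $z^2/2$ for $|z|\le R$ and to $R|z|-R^2/2$ otherwise. Since $\theta\ge\theta_c$, we have $\theta^2\ge8\Omega$ and $c:=\sqrt{\theta/(2\Omega)}<1$. Set

$$
R=\min\{\delta/\beta,2D/\theta\},\qquad b_\pm=(c,\pm\sqrt{1-c^2}),\qquad v_\pm(a)=\beta J_R(\langle b_\pm,a\rangle).
$$

Give one loss to each F-AP. Both losses are convex, $\beta$-smooth and $\delta$-Lipschitz. Their gradient divergence is $\frac12\|\nabla v_+-\nabla v_-\|\le\delta$, and $V$ has minimum $0$ at the origin. By symmetry, a round maps $(x,0)$ to $(\Psi(x),0)$, where $\Psi$ is continuous and odd.

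Start at $x=R/c$, where $\nabla V=(\beta Rc,0)$, and write $f_t=1-(1-\eta\beta)^t$. Induction in (2) gives $\langle b_\pm,y_{\pm,t}\rangle=R(1-c^2f_t)\in[0,R]$. Step $t$ therefore lowers the first coordinate by $\eta\beta Rc(1-c^2f_t)$. The total decrease is $Rc(\theta-c^2\Omega)=Rc\theta/2$, so

$$
\Psi(R/c)=\left(1-\frac{\theta^2}{4\Omega}\right)\frac Rc\le-\frac Rc. \tag{22}
$$

For $x\ge R/c$, (9) gives $|\Psi(x)-x|\le\theta Rc$. Thus $\Psi(x)\ge-x$ at $x=\theta Rc/2\ge R/c$. By continuity, some $x_0\in[R/c,\theta Rc/2]$ satisfies $\Psi(x_0)=-x_0$. We have $x_0\le D$. From $a^0=(x_0,0)$, the algorithm alternates between $\pm a^0$, where $V\ge\beta R^2/2$.

For the squared losses $\frac\beta2\langle b_\pm,a\rangle^2$, the computation behind (22) gives $\Psi(x)=(1-\theta^2/(4\Omega))x$ for all $x$. This factor is below $-1$ when $\theta>\theta_c$. ∎

## Appendix D. Proof of Theorem 3

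Fix the starting point $x$ of a round and define

$$
g_i(y)=v_i(y)-\langle\nabla v_i(x)-\nabla V(x),y\rangle,\qquad r_i=g_i-V .
$$

A local step is a gradient step on $g_i$. Each $r_i$ is $2\delta$-Lipschitz, $\nabla r_i(x)=0$, and the average of $r_i$ over all samples is identically zero.

As in [1], [5], let $b_t$ be centralized gradient descent on $V$ from $x$. Nonexpansiveness of $I-\eta\nabla V$ gives $\|y_{t+1}-b_{t+1}\|\le2\eta\delta t$. Convexity and smoothness of $g_i$ give

$$
g_i(y_{t+1})-g_i(u)\le\frac{\|y_t-u\|^2-\|y_{t+1}-u\|^2}{2\eta}.
$$

Smoothness of $V$ gives

$$
V(y_{t+1})-V(y_t)\le\tfrac\eta2\big(\|\nabla r_i(y_t)\|^2-\|\nabla V(y_t)\|^2\big)\le2\eta\delta^2 .
$$

Combining these estimates, with $i$ the sample drawn at step $t$,

$$
\begin{aligned}
V(y_\tau)-V(u)\le{}&\frac{\|y_t-u\|^2-\|y_{t+1}-u\|^2}{2\eta}+r_i(u)-r_i(b_{t+1})\\
&+4\eta\delta^2t+2\eta\delta^2(\tau-1-t).
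\end{aligned}
$$

Let $u$ be determined before the round. Take expectations and average over $t$ and $m$. The $r_i$ terms vanish, because $u$ and $b_{t+1}$ do not depend on this round's samples. Convexity then gives

$$
\mathbb EV(x^+)-V(u)\le\frac{\|x-u\|^2-\mathbb E\|x^+-u\|^2}{2\eta\tau}+\varepsilon,\qquad\varepsilon=3\eta(\tau-1)\delta^2. \tag{23}
$$

We finish with the suffix-averaging argument of Shamir and Zhang [14]. Let $S_k$ be the average of $\Delta_{Z-k+1},\dots,\Delta_Z$. Summing (23) with $u=a^*$ gives $S_Z\le D^2/(2\eta T)+\varepsilon$. Summing it over the last $k$ rounds with $u=a^{Z-k}$ gives $S_k\le\Delta_{Z-k}+\varepsilon$. Hence

$$
(k+1)S_{k+1}=kS_k+\Delta_{Z-k}\ge(k+1)S_k-\varepsilon .
$$

It follows that $\Delta_Z=S_1\le S_Z+\varepsilon(H_Z-1)$, which proves (6). ∎

## Appendix E. Proof of Theorem 4

*Part 1.* This is the example of Drori and Teboulle [15]. Give both F-APs the loss $\beta J_R$ on $\mathbb R$, with $R=D/(2\eta\beta T+1)$, and start at $D$. The algorithm is then gradient descent. It ends at $R(\eta\beta T+1)$, with error $\beta D^2/(4\eta\beta T+2)$.

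*Part 2.* By decreasing $\delta$, we may assume $\delta\le\beta D$. The harmonic coefficients below are adapted from the subgradient lower bound of Harvey *et al.* [16].

*Construction.* Let $\nu=3/\theta\le3/128$ and $J=J_\nu/\nu$. On $\mathbb R^Z$ define

$$
\ell_1(x)=\nu-x_1,\qquad\ell_k(x)=\tfrac18\big(x_{k-1}-\tfrac14\big)-x_k\quad(k\ge2),
$$

$$
U(x)=J(\|\ell(x)_+\|),\qquad C(x)=\sum_{k=1}^Zc_kJ\big((x_k-\nu)_+\big),\qquad c_k=\frac1{32(Z-k+1)} .
$$

Let $\tilde v_1=C+2U$ and $\tilde v_2=C$.

The map $z\mapsto J(\|z_+\|)$ is a Moreau envelope of the distance to the nonpositive orthant. It is thus convex, $1$-Lipschitz and $1/\nu$-smooth. The linear part of $\ell$ has norm at most $9/8$. Hence both losses are convex, $3$-Lipschitz and $\theta$-smooth, with gradient divergence at most $9/8$. Both are nonnegative and vanish at $(\nu,0,\dots,0)$.

Set $v_m(a)=\frac{\eta\tau\delta^2}9\tilde v_m\big(\frac{3a}{\eta\tau\delta}\big)$ and $a^0=0$. These losses satisfy Assumptions 1 and 2, with a minimizer at distance $\delta/\beta\le D$. In the variable $x=3a/(\eta\tau\delta)$, the algorithm runs on $\tilde v_1,\tilde v_2$ with step size $1/\tau\le\nu/3$.

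*Invariant.* Number the rounds from $1$. We claim that the model $x$ after $j-1$ rounds, for $1\le j\le Z+1$, satisfies

$$
x_k=0\ \ (k\ge j),\qquad \tfrac7{16}\le x_{j-1}\le\tfrac58,\qquad \tfrac5{16}-(j-1-k)c_k\le x_k\le\tfrac58\ \ (k\le j-2). \tag{24}
$$

Conditions on nonexistent coordinates are omitted. The claim is clear for $j=1$. Assume it for some $j\le Z$, and consider the region

$$
\mathcal R=\big\{y:\ y_k\in[\tfrac14,\tfrac34]\ (k<j),\quad y_j\in[-2\nu,\tfrac18],\quad y_k=0\ (k>j)\big\}.
$$

It contains $x$. On $\mathcal R$ we have $\ell_k<0$ for $k\ne j$, and $-y_j\le\ell_j(y)\le\frac1{16}-y_j$. Also $\ell_j(x)\ge\nu$, so $\nabla U(x)=\nabla\ell_j$.

The corrected gradient in (2) therefore has the form $\nabla C(y)+\pi\nabla\ell_j$. For F-AP 2, $\pi=1$ everywhere. For F-AP 1, while it is in $\mathcal R$, $\pi=2J'(\ell_j(y)_+)-1\in[-1,1]$. We have $0\le\partial_kC\le c_k$, with $\partial_kC=0$ at $y_k=0$. During the round this has the following consequences.

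- Coordinates $k>j$ remain zero.
- Each coordinate $k\le j-2$ does not increase, and decreases by at most $c_k$.
- Coordinate $j-1$ changes by an amount in $[-\frac18-c_{j-1},\frac18]$. At F-AP 2, its final change is at most $-\frac18$.
- At F-AP 1, coordinate $j$ moves by at most $\nu$ per step. It decreases when $y_j\ge\frac1{16}$ and increases when $y_j\le-\nu$. It thus stays in $[-2\nu,\frac18]$.
- At F-AP 2, coordinate $j$ ends in $[\frac{31}{32},1]$.

Since $(Z-k)c_k\le\frac1{32}$, these bounds keep F-AP 1 in $\mathcal R$, by induction on the local steps. After averaging, coordinate $j$ lies in $[\frac{31}{64}-\nu,\frac9{16}]\subset[\frac7{16},\frac58]$. Coordinate $j-1$ has not increased and is at least $\frac5{16}-c_{j-1}$. This proves (24) for $j+1$.

*Final error.* After $Z$ rounds, every coordinate is at least $9/32$. Consequently,

$$
\Delta_Z\ge\frac{\eta\tau\delta^2}9\left(\frac9{32}-\frac{3\nu}2\right)\frac{H_Z}{32}\ge\frac{\eta\tau\delta^2H_Z}{1200}.\qquad∎
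$$
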